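\documentclass[10pt]{article}
\usepackage[hmargin=35mm,vmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ybar}{\overline{\mathbf{y}}}
\newcommand{\half}{\lfloor p/2 \rfloor}
\newcommand{\Lp}{L_{\mathrm{pure}}}

\title{Intermediate polytopes in the outer approximation \\
    algorithm for multiobjective linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outer approximation algorithm solves a multiobjective linear program by
cutting down a simplex in objective space. In the projective version of Burton
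and Ozlen, a problem with $p$ objectives and $N$ efficient extreme outcomes
ends with a polytope that has just $N+p$ vertices. We ask how many vertices
the earlier polytopes can have. For every fixed $p \geq 2$ we show that the
answer is $\Theta(N^{\half^2})$, so that the estimate obtained by applying the
upper bound theorem twice is tight. We also construct problems on which
$N^{p^2/320-O(p)}$ vertices appear in whatever order the facets are added.
\end{abstract}

\section{Introduction} \label{s-intro}

A linear program with several objectives rarely has a solution that is best
for all of them, and so solving it means describing the available trade-offs.
The usual description is the list of \emph{efficient extreme outcomes}: the
vertices of the polytope of achievable objective values that no other
achievable point dominates. We write $p$ for the number of objectives and $N$
for the length of this list.

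Benson's outer approximation algorithm \cite{benson} produces the list by
intersecting a simplex with one half-space after another. Burton and Ozlen
\cite{bo} showed that Benson's final polytope has many unwanted vertices, and
replaced it with a projective polytope $T^\leq$ whose only unwanted vertices
are $p$ points at infinity. This settles the size of the \emph{last} polytope
in the sequence. However, the algorithm enumerates the vertices of every
polytope along the way. How many vertices can these intermediate polytopes
have, in terms of $N$?

For fixed $p$ the algorithm is known to run in output-polynomial time
\cite{bokler}, and an explicit estimate comes from two applications of
McMullen's upper bound theorem \cite{mcmullen}. There are $O(N^{\half})$ cuts,
and these can create $O(N^{\half^2})$ vertices. The estimate looks wasteful,
since it treats the facets of $T^\leq$ as arbitrary half-spaces when they are
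all determined by $pN$ numbers.

The known lower bounds come from the study of incremental convex hull
algorithms, whose relevance here is noted by Csirmaz \cite{csirmaz}. Stated
for vertex enumeration of a $p$-dimensional polytope with $N$ vertices, they
are as follows:
\begin{itemize}
\item Avis, Bremner and Seidel \cite{abs} use ``dwarfed'' products of polygons
to obtain $\Omega(N^{\half})$ intermediate vertices when the facets are added
in a bad order.
\item Bremner \cite{bremner} obtains $N^{\Omega(\sqrt p)}$ intermediate
vertices for \emph{every} order.
\end{itemize}
We know of no earlier example with an exponent larger than $\half$. In this
paper we show that in both settings the true exponent is quadratic in $p$.

For the \emph{worst} run of the algorithm we find the exponent exactly: it is
$\half^2$ for every $p \geq 2$ (Theorem~\ref{t-worst}). Already with four
objectives, $\Theta(N^4)$ vertices can be present at once. The algorithm cannot
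choose its cuts freely, but must discover them by line searches from its
current vertices, and our examples respect this restriction.

For the \emph{best} run we find the exponent up to a constant factor. There
are problems on which every ordering of the facets creates $N^{p^2/320-O(p)}$
vertices (Theorem~\ref{t-best}). This covers every vertex selection rule, and
every separation routine that returns facets. The same construction
strengthens Bremner's bound for incremental convex hull algorithms in high
dimensions (Corollary~\ref{c-hull}).

Section~\ref{s-prelim} describes the algorithm and gives the upper bound.
Section~\ref{s-deformed} recalls the deformed products of Amenta and Ziegler
\cite{az}, on which both constructions rest. We treat the worst run in
Section~\ref{s-worst} and the best run in Section~\ref{s-best}; these two
sections are independent. Section~\ref{s-conc} discusses what the results do
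and do not imply.

\section{Preliminaries} \label{s-prelim}

Here we fix notation and record some simple facts about the algorithm. We
follow Burton and Ozlen \cite{bo} for multiobjective programming and Ziegler
\cite{ziegler} for polytopes. We write $[n]=\{1,\ldots,n\}$, and we use
$\bv{e}_i$ for the unit vectors and $\bv{1}$ for the all-ones vector.
Multiplicative constants in asymptotic bounds may depend on the dimension.

The \emph{outcome set} $Y^= \subseteq \R^p$ of a multiobjective linear program
is the image of its feasible polytope under the $p$ objectives, all of which
are to be maximised. The convex hull of any $N$ points is an outcome set: take
these points as the columns of the objective matrix, and take the standard
simplex in $\R^N$ as the feasible polytope. All of our examples have this form.

The vertices of the polyhedron $Y^\leq = Y^= - \R^p_{\geq 0}$ are precisely the
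efficient extreme outcomes. Closing $Y^\leq$ off at infinity gives the
projective polytope $T^\leq$, which has $p$ further vertices, one for each
direction $-\bv{e}_i$ \cite[Corollary~4.8]{bo}. Projective polytopes are
combinatorially equivalent to ordinary polytopes. Those in the following
algorithm \cite[Algorithm~5.4]{bo} all have the same part at infinity, so we
describe them by their Euclidean parts.

\begin{algorithm}[Outer approximation] \label{a-outer}
Choose a point $\ybar$ in the interior of $Y^\leq$. Let $Q_0$ be defined by the
inequalities $y_j \leq y_j^{\max}$, where $y_j^{\max}$ is the maximum of the
$j$th objective. While $Q_i \neq Y^\leq$:
\begin{enumerate}[Step 1.]
\item Select a vertex $\bv{v}$ of $Q_i$ outside $Y^\leq$.
\item Find the point $\bv{x}$ where the segment $[\bv{v},\ybar]$ meets the
boundary of $Y^\leq$.
\item Find a half-space $H \supseteq Y^\leq$ with $\bv{x} \in \partial H$.
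\item Set $Q_{i+1} = Q_i \cap H$ and compute its vertices.
\end{enumerate}
\end{algorithm}

A \emph{run} is any execution of this algorithm. We call $H$ a \emph{cut}, and
a \emph{facet cut} if it defines a facet of $Y^\leq$. The half-spaces of $Q_0$
also define facets.

Facet cuts are the typical case. Call a point a \emph{candidate} if it is the
unique common point of $p$ facet hyperplanes of $Y^\leq$. Call $\ybar$
\emph{generic} if it avoids the affine hull of $\{\bv{v}\} \cup F$ for every
candidate $\bv{v}$ and every face $F$ of dimension at most $p-2$. This excludes
finitely many proper affine subspaces. If $\ybar$ is generic then, by
induction, $\bv{x}$ always lies in the relative interior of a facet, and Step~3
is forced to return that facet.

\begin{lemma} \label{l-upper}
If there are at most $N$ efficient extreme outcomes, then every $Q_i$ in every
run has $O(N^{\half^2})$ vertices.
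\end{lemma}

\begin{proof}
The upper bound theorem \cite{mcmullen} implies that a $p$-polytope with at
most $M$ vertices, or with at most $M$ facets, has $O(M^{\half})$ faces. In
particular $T^\leq$ has $O(N^{\half})$ faces.

As in \cite[Theorem~5.5]{bo} and \cite[Theorem~6]{csirmaz}, this bounds the
number of cuts. Indeed, if $\bv{x}$ is in the relative interior of a face $F$
then $F \subseteq \partial H$, whereas all later boundary points lie in the
interior of $H$. So $Q_i$ has $O(N^{\half})$ facets, and we apply the upper
bound theorem again.
\end{proof}

Finally, our lower bounds pass from $p$ to $p+1$ by \emph{padding}, that is, by
adding an objective that is identically zero. This replaces $Y^\leq$, and each
$Q_i$ formed by facet cuts, with its product with $(-\infty,0]$. With the
interior point $(\ybar,-1)$, the line searches find the same facets as before.

\section{Deformed products} \label{s-deformed}

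Both constructions need many points on a parabola to be determined by few
inequalities. Amenta and Ziegler \cite{az} showed how to deform a product of
polygons so that all of its vertices survive projection to a plane; a version
that projects onto a parabola appears in \cite{bdhm}. In this section we give
the explicit form of their idea that we will use.

We work in $\R^{2r}$ with coordinates $(x_1,z_1,\ldots,x_r,z_r)$, and set
$x_0=z_0=0$. For $i \in [r]$, real numbers $s,t$ and a parameter
$\varepsilon \geq 0$, define the affine function
\[ F_i^{s,t} = z_i-(s+t)x_i+st+(t-s)\varepsilon x_{i-1}-\varepsilon^2 z_{i-1}. \]
At any point with $z_l=x_l^2$ for all $l$, it factorises as
\begin{equation} \label{e-factor}
F_i^{s,t} = (x_i-s-\varepsilon x_{i-1})(x_i-t+\varepsilon x_{i-1}).
\end{equation}

\begin{lemma}[after Amenta and Ziegler] \label{l-az}
For $r \geq 1$ and even $n \geq 4$ there is a simple $2r$-polytope
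$Z \subseteq \R^{2r}$ with $rn$ facets and with vertices $\bv{q}_b$, indexed by
$b \in [n]^r$, such that:
\begin{enumerate}[(i)]
\item for each $i \in [r]$ and $t \in [n]$ there is a pair of facets such that
$\bv{q}_b$ lies on both if and only if $b_i=t$, and the $r$ pairs for
$(i,b_i)$ make up the $2r$ facets through $\bv{q}_b$;
\item the vertices have distinct coordinates $x_r \in (0,2n)$, and they satisfy
$z_r=x_r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i$, impose $F_i^{n,1} \leq 0$, and impose $F_i^{s,t} \geq 0$ for all
$s,t \in [n]$ with $s$ even and $|s-t|=1$. When $\varepsilon=0$ this defines
the product of $r$ copies of the polygon with vertices $(t,t^2)$, $t \in [n]$.
This product is simple, so its combinatorial type is unchanged for small
$\varepsilon>0$, which gives~(i).

By (\ref{e-factor}), the $2r$ equations for $\bv{q}_b$ are solved by
$x_i=b_i+(-1)^{b_i}\varepsilon x_{i-1}$ and $z_i=x_i^2$. For small
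$\varepsilon>0$ the value $x_i$ determines $b_i$ by rounding, and then
determines $x_{i-1}$. Thus $x_r$ determines $b$, and (ii) follows.
\end{proof}

\section{The worst run} \label{s-worst}

Let $p=2k$. We aim to use $O(n)$ outcomes to create $k$ families of $n^k$
facets, where each family on its own approximates a cylinder over a polygon.
Together they will approximate a product of $k$ such polygons, with $n^{k^2}$
vertices. The algorithm must then find all of these facets before it finds
any facet that would destroy the product.

We deal with this last issue first. We then build one family, and finally
combine $k$ copies of it.

\subsection{Steering the algorithm}

In this section, the \emph{weight} of a half-space
$\{\bv{y} \mid \bv{w}\cdot\bv{y} \leq \beta\}$ is its normal $\bv{w}$, scaled
so that $\bv{w}\cdot\bv{1}=1$. The following definition describes a few
half-spaces from whose vertices the algorithm can discover many more.

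\begin{defn} \label{d-plan}
A \emph{plan} in $\R^p$ consists of a finite set of points $V$, a finite set of
half-spaces called \emph{seeds}, a non-empty sequence of half-spaces
$H_1,\ldots,H_M$ called \emph{targets}, and points
$\bv{v}_1,\ldots,\bv{v}_M$, such that:
\begin{enumerate}[(P1)]
\item every seed and target contains $V$ and has a strictly positive weight;
\item for each seed $S$, with weight $\bv{w}_S$, there is a vector $\bv{g}$
with $\bv{w}_S\cdot\bv{g}=0$, and with $\bv{w}\cdot\bv{g}<0$ for the weight
$\bv{w}$ of every other seed and every target;
\item $\bv{v}_l$ is a vertex of the intersection of the seeds, and lies in
$H_1,\ldots,H_{l-1}$;
\item for some $\gamma_l>0$, the point $\bv{v}_l-\gamma_l\bv{1}$ is in the
relative interior of a $(p-1)$-simplex whose vertices belong to
$V \cap \partial H_l$.
\end{enumerate}
We write $R$ for the intersection of all the seeds and targets.
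\end{defn}

Any plan can be carried out, at a cost that does not depend on the number of
targets.

\begin{lemma} \label{l-plan}
Let $p \geq 2$, and consider a plan with $\sigma$ seeds. There is an outcome
set with at most $|V|+p+2p\sigma$ vertices, and a run with a generic interior
point, in which some $Q_i$ has all the vertices of $R$ among its vertices.
\end{lemma}

\begin{proof}
Let $U$ consist of $V$, the points $\bv{v}_l$ and the vertices of $R$. This
finite set lies in every seed. Call a half-space \emph{harmless} if it contains
$U$. We will add outcomes that turn the seeds into very large facets, and show
that these can be found using harmless cuts alone.
\begin{enumerate}[(i)]
\item \emph{Constructing the outcome set:}

Fix a seed $S$, and take $\bv{g}$ from (P2) to be a unit vector. In the
hyperplane $\bv{g}^\perp$, choose a $(p-1)$-simplex $\Sigma \subseteq S$ with
one facet in $\partial S$, and a point $\bv{o}$ in the relative interior of
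that facet. By dilating $\Sigma$ about $\bv{o}$, we may assume that
$\bv{o}+\frac12(\Sigma-\bv{o})$ contains the orthogonal projection of $U$ onto
$\bv{g}^\perp$.

For $h>0$ put $\bv{c}=\bv{o}-h\bv{g} \in \partial S$. The \emph{rays} of $S$
are the $p$ vectors $\bv{r}=\bv{s}-\bv{c}$, where $\bv{s}$ is a vertex of
$\Sigma$. One of them has $\bv{w}_S\cdot\bv{r}<0$, and the others have
$\bv{w}_S\cdot\bv{r}=0$. Since
\[ \bv{c}+t\bv{r} = \bv{o}+t(\bv{s}-\bv{o})+(t-1)h\bv{g}, \]
the following hold for large $h$. The simplex spanned by $\bv{c}$ and the
points $\bv{c}+2\bv{r}$ contains $U$. Every other seed and every target
contains the points $\bv{c}+2\bv{r}$, and its weight has negative product with
each ray of $S$.

Choose $\bv{u}^*$ with $\bv{u}^* \geq \bv{u}$ for all $\bv{u} \in U$. Fix $h$
large enough for every seed, and so large that the points
$\bv{u}^*-h\bv{e}_j$ lie in all seeds and targets. The \emph{near points} are
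these $p$ points, the points of $V$, and the points $\bv{c}+2\bv{r}$ for all
seeds. Let $Y_0$ be their convex hull. For a parameter $\Lambda \geq 4$, the
\emph{far points} are the points $\bv{c}+\Lambda\bv{r}$ for all seeds. Let
$Y^=$ be the convex hull of the near and far points.

All seeds and targets contain $Y^\leq$. Each target defines a facet by (P4).
Each seed $S$ defines a facet too, and the $p-1$ rays parallel to $\partial S$
show that this facet contains a $(p-1)$-dimensional ball of radius
$\eta\Lambda$, where $\eta>0$ is independent of $\Lambda$.

\item \emph{Every facet that is not contained in $Y_0$ is harmless:}

Let the facet be defined by $\bv{w}\cdot\bv{y} \leq \beta$, where necessarily
$\bv{w} \geq \bv{0}$. If some $w_j=0$ then
$\beta \geq \bv{w}\cdot(\bv{u}^*-h\bv{e}_j)=\bv{w}\cdot\bv{u}^*$, and we are
done. This case includes the half-spaces of $Q_0$.

Otherwise the facet is a face of $Y^=$, and so contains a far point
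$\bv{c}+\Lambda\bv{r}$. Comparing this with $\bv{c}+2\bv{r}$ gives
$\bv{w}\cdot\bv{r} \geq 0$, so the half-space contains $\bv{c}$. It also
contains all the near points, and therefore contains $U$.

\item \emph{A missing seed leaves a distant vertex:}

Fix a seed $S$. There is an angle $\theta>0$, independent of $\Lambda$, such
that every $\bv{w}$ within angle $\theta$ of $\bv{w}_S$ has three properties.
It is strictly positive; it is negative on each ray (of any seed) on which
$\bv{w}_S$ is negative; and it is larger at each near point on $\partial S$
than at each near point off $\partial S$. Such a $\bv{w}$ is maximised over
$Y^\leq$ only within $\partial S$. Hence the normal of every other facet makes
an angle between $\theta$ and $\pi/2$ with $\bv{w}_S$.

Take one $\theta$ for all seeds, and put $\delta=\eta\sin\theta$. The centre of
the ball in (i) is at distance at least $\delta\Lambda$ from every other facet
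hyperplane. So if $Q_i$ is formed by facet cuts that do not include $S$, it
contains a point at distance $\delta\Lambda$ outside $S$. Maximising
$\bv{w}_S$ over $Q_i$ gives a vertex at least this far outside $S$. We call a
candidate \emph{distant} if it is at distance at least $\delta\Lambda$ outside
some seed.

\item \emph{Choosing the interior point:}

The number of candidates is at most some $\nu$ independent of $\Lambda$. Fix
$\nu+1$ distinct unit vectors $\bv{d}<\bv{0}$, so close to $-\bv{1}/\sqrt p$
that the half-line from each $\bv{v}_l$ in each direction $\bv{d}$ passes
through the relative interior of the simplex in (P4). For large $\Lambda$, any
$\ybar$ within distance $1$ of a point $\Lambda\bv{d}$ is interior to $Y^\leq$,
and each segment $[\bv{v}_l,\ybar]$ also passes through the relative interior
of its simplex.

Suppose that the segment from a distant candidate $\bv{v}$ to such a $\ybar$
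meets $Y_0$. Since $Y_0$ is bounded and independent of $\Lambda$, this forces
$\bv{v}/\|\bv{v}\|=-\bv{d}+O(1/\Lambda)$. For large $\Lambda$, each candidate
therefore rules out at most one of our directions. Fix such a $\Lambda$, take a
direction $\bv{d}$ that is not ruled out, and take a generic $\ybar$ within
distance $1$ of $\Lambda\bv{d}$.

\item \emph{Running the algorithm:}

As long as some seed is not among the cuts, select a distant vertex, as
provided by (iii). By (iv) the boundary point is not in $Y_0$, so by (ii) the
cut is harmless. Each cut is a new facet, and so eventually all the seeds are
present.

Now select $\bv{v}_1,\ldots,\bv{v}_M$ in turn. When we reach $\bv{v}_l$, every
cut so far is harmless or is one of $H_1,\ldots,H_{l-1}$, so $\bv{v}_l$ is a
current vertex by (P3). It lies outside $H_l$ by (P4), and by (iv) the
resulting cut is $H_l$.
\end{enumerate}
At the end we have $U \cap R \subseteq Q_i \subseteq R$, and so every vertex of
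$R$ is a vertex of $Q_i$.
\end{proof}

\subsection{A single block}

We build one family of facets in dual form: points will later become
half-spaces, and affine functions will become points. We use the notation of
Section~\ref{s-deformed} with $r=k \geq 2$.

\begin{defn} \label{d-block}
Put $\rho=10k$, $D=\{\rho,\rho^2,\ldots,\rho^n\}$ and $B=4\rho^n$. The
\emph{block} consists of the following objects in $\R^{2k}$:
\begin{itemize}
\item the set $\mathcal F$ of the $2kn$ functions $F_i^{t,t+1}$ and
$F_i^{t,t+3}$, for $i \in [k]$ and $t \in D$;
\item $2kn$ \emph{seed points}, one for each $i \in [k]$ and each
$s \in \{t-2,\,t+4 \mid t \in D\}$, with $(x_i,z_i)=(s,s^2)$ and all other
coordinates zero;
\item for each $\tau=(t_1,\ldots,t_k) \in D^k$, the \emph{target point}
$\bv{t}_\tau$ given by $x_i=t_i+\varepsilon x_{i-1}$ and $z_i=x_i^2$, and the
function
\[ G_\tau = 1+\sum_{i=1}^k \frac{z_i-(2t_i+2)x_i}{(t_i-2)(t_i+4)}. \]
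\end{itemize}
We also define two directions. The vector $\bv{d}_0$ has $(x_i,z_i)=(0,1)$ for
all $i$. The vector $\bv{d}_1$ has $(x_i,z_i)=(1,B)$ for $i<k$, and
$(x_k,z_k)=(0,0)$.
\end{defn}

\begin{lemma} \label{l-block}
For sufficiently small $\varepsilon>0$ the following hold.
\begin{enumerate}[(a)]
\item Each function in $\mathcal F$ is non-negative at all seed and target
points, and strictly increases along both $\bv{d}_0$ and $\bv{d}_1$.
\item Each $G_\tau$ is a negative constant plus a positive combination of $2k$
linearly independent functions in $\mathcal F$ that vanish at $\bv{t}_\tau$.
\item Each $G_\tau$ is non-negative at all seed points and vanishes at $2k$
affinely independent ones. It is positive at $\bv{t}_{\tau'}$ whenever
$t'_i>t_i$ for some $i$.
\item For each seed point there is an affine function $g$ that vanishes there,
is negative at all other seed and target points, is constant along $\bv{d}_0$
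and strictly decreases along $\bv{d}_1$.
\item The seed and target points have $0 \leq x_k<B$. Exactly $n^k+2n$ of them
have $x_k>0$, and these values of $x_k$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}[(a)]
\item Let $c \in \{1,3\}$. By (\ref{e-factor}), $F_i^{t,t+c}$ vanishes at the
target points with $t_i=t$. At every other seed or target point it is positive
when $\varepsilon=0$, since then $x_i \notin [t,t+3]$. Its slope along
$\bv{d}_0$ is at least $1-\varepsilon^2$. Its slope along $\bv{d}_1$ tends to
$B-2t-c>0$ as $\varepsilon \to 0$ if $i<k$, and equals
$c\varepsilon-B\varepsilon^2>0$ if $i=k$.

\item When $\varepsilon=0$ we have
\[ G_\tau = \sum_{i=1}^k
   \frac{F_i^{t_i,t_i+1}+F_i^{t_i,t_i+3}}{2(t_i-2)(t_i+4)}
   + 1-\sum_{i=1}^k \frac{t_i(t_i+2)}{(t_i-2)(t_i+4)}, \]
and each fraction in the last sum exceeds $1$. These $2k$ functions and the
constant $1$ form a basis for the affine functions, so the coefficients keep
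their signs for small $\varepsilon$.

\item At the seed point for $(i,s)$, the value of $G_\tau$ is
$(s-t_i+2)(s-t_i-4)/((t_i-2)(t_i+4))$. This gives the first statement. For the
second we may take $\varepsilon=0$. At $\bv{t}_{\tau'}$, each summand in the
definition of $G_\tau$ is at least $-(t_i+1)^2/((t_i+1)^2-9)>-2$. If
$t'_i>t_i$ then $t'_i \geq \rho t_i$, and the $i$th summand is at least
$\rho(\rho-3)/2>2k$.

\item For the seed point $(i,s)$, put $i'=k$ if $i<k$ and $i'=1$ if $i=k$, and
let
\[ g = 2sx_i-z_i-s^2+z_{i'}-2B\sum_{l \neq i} x_l. \]
All seed and target points have $z_l=x_l^2$ and $0 \leq x_l<B$, so at these
points $g \leq -(x_i-s)^2-B\sum_{l \neq i}x_l$. Thus $g$ is negative except at
the given seed point, where it vanishes. Its slope along $\bv{d}_0$ is zero.
Its slope along $\bv{d}_1$ is $2s-B-2B(k-2)$ if $i<k$ and $B-2B(k-1)$ if
$i=k$, and both are negative.

\item The points in question are the target points and the seed points with
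$i=k$. They are distinguished by rounding, as in Lemma~\ref{l-az}. \qedhere
\end{enumerate}
\end{proof}

The direction $\bv{d}_1$ is what allows blocks to be combined. Moving along it
makes every inequality in $\mathcal F$ slack, yet it leaves the coordinates
$(x_k,z_k)$ unchanged.

\subsection{Combining the blocks}

We now arrange $k$ blocks so that each one sees all the others far away, in
roughly the direction $\bv{d}_1$.

\begin{lemma} \label{l-glue}
For $p=2k \geq 4$ and $n \geq 1$, there is a plan in $\R^p$ with
$|V| \leq 2k^2n$ and with $2k^2n$ seeds, for which $R$ has at least $n^{k^2}$
vertices.
\end{lemma}

\begin{proof}
Let $\mathbb A=\{\bv{w} \in \R^p \mid \bv{w}\cdot\bv{1}=1\}$, and regard the
half-space $\bv{w}\cdot\bv{y} \leq \beta$ as the point $(\bv{w},\beta)$ of the
$2k$-dimensional space $\mathbb A \times \R$. Any affine function $f$ on this
space that strictly increases with $\beta$ is a positive multiple of
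$\beta-\bv{w}\cdot\bv{y}$ for a unique point $\bv{y} \in \R^p$, which we denote
by $\langle f \rangle$. This point lies in the half-space $(\bv{w},\beta)$ if
and only if $f(\bv{w},\beta) \geq 0$, with equality on the boundary.

Fix $\varepsilon$ as in Lemma~\ref{l-block}. Choose a basis
$\bv{r}_1,\ldots,\bv{r}_{2k-2}$ for the subspace $x_k=z_k=0$, with each
$\bv{r}_l$ so close to $\bv{d}_1$ that parts (a) and (d) also hold with
$\bv{r}_l$ in place of $\bv{d}_1$. By (b), each $G_\tau$ strictly increases
along $\bv{d}_0$ and along every $\bv{r}_l$.

For a large parameter $\kappa$ and each $j \in [k]$, define an affine bijection
$\pi_j \colon \mathbb A \times \R \to \R^{2k}$ as follows. It sends
$(\bv{e}_{2j-1},0)$ to the origin, and $(\bv{e}_{2j},0)$ to the point whose
only non-zero coordinate is $x_k=B$. It sends the other points $(\bv{e}_l,0)$
to $\kappa\bv{r}_1,\ldots,\kappa\bv{r}_{2k-2}$, and its linear part sends
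$(\bv{0},1)$ to $\bv{d}_0$. If $\bv{u}$ is a seed or target point with $x_k=x$,
then as $\kappa \to \infty$ we have
\begin{equation} \label{e-limit}
\pi_j^{-1}(\bv{u}) = \left( \left(1-\tfrac{x}{B}\right)\bv{e}_{2j-1}
  +\tfrac{x}{B}\,\bv{e}_{2j}+O(1/\kappa),\ x^2 \right).
\end{equation}
For $j' \neq j$, the point $\pi_{j'}\pi_j^{-1}(\bv{u})$ is therefore $\kappa$
times a convex combination of two of the $\bv{r}_l$, plus a bounded error. It
follows that, for large $\kappa$:
\begin{quote}
$(\ast)$ At every such point $\pi_{j'}\pi_j^{-1}(\bv{u})$, all the functions
$F \in \mathcal F$ and $G_\tau$ are positive, and all the functions $g$ from
(d) are negative.
\end{quote}

Let $V$ consist of the points $\langle F \circ \pi_j \rangle$ for
$F \in \mathcal F$ and $j \in [k]$. The seeds and targets are the preimages of
the seed and target points under $\pi_1,\ldots,\pi_k$. We list the targets
block by block, and within each block in decreasing lexicographic order of
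$\tau$. The point $\bv{v}_l$ attached to the target
$H_l=\pi_j^{-1}(\bv{t}_\tau)$ is $\langle G_\tau \circ \pi_j \rangle$. We check
the conditions for a plan in turn.
\begin{itemize}
\item The containments in (P1) follow from (a) and $(\ast)$. We return to
positivity below.
\item Each $g \circ \pi_j$ is independent of $\beta$, and so has the form
$\bv{w}\cdot\bv{g}$. Thus (P2) follows from (d) and $(\ast)$.
\item By (c) and $(\ast)$, the point $\bv{v}_l$ lies in all seeds and all
earlier targets, and on the boundaries of $2k$ seeds that are affinely
independent in $\mathbb A \times \R$. An affine function vanishing at these
seeds is unique up to scale, so $\bv{v}_l$ is the only point on all $2k$
boundaries. This gives (P3).
\item Compose the identity in (b) with $\pi_j$ and divide by the coefficient of
$\beta$. This expresses $\bv{v}_l$ as a positive multiple of $\bv{1}$ plus a
convex combination, with positive coefficients, of $p$ affinely independent
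points of $V \cap \partial H_l$. This gives (P4).
\end{itemize}

Next we count vertices. By (\ref{e-limit}), the inequalities that define $R$
converge to
\[ \left(1-\tfrac{x}{B}\right)y_{2j-1}+\tfrac{x}{B}\,y_{2j} \leq x^2, \]
where $j \in [k]$ and $x$ ranges over the values of $x_k$ in the block. For
each $j$ choose two consecutive positive values $s<t$, and choose
$y_{2j-1},y_{2j}$ so that the left-hand side is the function $(s+t)x-st$. By
(e), the resulting point satisfies exactly $2k$ of the limiting inequalities
with equality, and the rest strictly. These $2k$ have independent normals, so
for large $\kappa$ there is a vertex of $R$ nearby. Different choices give
different points, and there are at least $(n^k)^k$ choices.

Finally, fix $\kappa$, and choose a simplex in $\mathbb A$ with vertices
$\bv{a}_1,\ldots,\bv{a}_p$ whose relative interior contains all of our weights.
The linear change of coordinates $y'_j=\bv{a}_j\cdot\bv{y}$ fixes $\bv{1}$ and
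replaces each weight with its barycentric coordinates. This makes the weights
strictly positive and preserves everything else.
\end{proof}

\begin{theorem} \label{t-worst}
Fix $p \geq 2$. Over all problems with $p$ objectives and at most $N$ efficient
extreme outcomes, and all runs of Algorithm~\ref{a-outer}, the largest number
of vertices of an intermediate polytope is $\Theta(N^{\half^2})$. This order is
attained by runs that use only facet cuts, on problems with at most $N$
variables and one equality constraint.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{l-upper}. For $p=2$ the final polytope already
gives the lower bound. For $p=2k \geq 4$, Lemmas~\ref{l-plan}
and~\ref{l-glue} give an outcome set with $O(n)$ vertices and a run that
reaches $n^{k^2}$ vertices. Odd values of $p$ follow by padding.
\end{proof}

\section{The best run} \label{s-best}

Theorem~\ref{t-worst} leaves open the possibility that a good selection rule
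would bring the exponent down to $O(p)$. In this section we rule this out for
facet cuts.

Like Bremner \cite{bremner}, we examine the moment just before a last
insertion. We work with the normal cone $K$ of $Y^\leq$ at one point, whose
extreme rays correspond to facets of $Y^\leq$. We will mark some of these rays,
in such a way that omitting any one marked ray exposes a very complex face
generated by other marked rays. We first describe this face, then arrange many
overlapping copies of it, and then build $K$.

Throughout this section $k,r \geq 1$ are fixed, $n \geq 4$ is even, and
$J=\{0,\ldots,k\}$.

\subsection{Pure and mixed points}

Let $Z$ be the polytope of Lemma~\ref{l-az}. Define linear functions on
$\R^{2r}$ by $X_0=z_r/(2n)^2$ and $X_1=\cdots=X_k=x_r/(2n)$. They take values
in $[0,1]$ on $Z$, and $X_0=X_1^2$ at each vertex.

\begin{defn} \label{d-pure}
For $(\lambda,\xi,\bv{u}) \in \R^J \times \R^J \times \R^{2r}$ write
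$m=\sum_j\lambda_j$. The cone $L$ is defined by
\[ \bv{u} \in mZ, \qquad |\xi_j| \leq \lambda_j, \qquad
   |\xi_j-X_j(\bv{u})| \leq m-\lambda_j \qquad (j \in J). \]
The first condition stands for the \emph{homogenised} facet inequalities of
$Z$, in which constant terms are multiplied by $m$. A point of $L$ is
\emph{pure} if exactly one $\lambda_j$ is positive, and \emph{mixed} if at
least two are. We write $\Lp$ for the cone generated by the pure points.
\end{defn}

The cone $L$ is defined by $O(n)$ linear inequalities. It is pointed, since
$m>0$ at each of its non-zero points. The vectors
\[ \bv{c}(j,b) = (\bv{e}_j,\ X_j(\bv{q}_b)\,\bv{e}_j,\ \bv{q}_b)
   \qquad (j \in J,\ b \in [n]^r) \]
are pure points of $L$, and every pure point is a non-negative combination of
them. Thus $\Lp$ is a Cayley cone over $k+1$ copies of $Z$. It is far more
complex than $L$.

\begin{lemma} \label{l-pure}
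The cone $\Lp$ has at least $(n^r-1)^k$ facets.
\end{lemma}

\begin{proof}
For each $j \in [k]$, choose two consecutive values $s_j<t_j$ taken by $X_1$ on
the vertices of $Z$. The functional
\[ X_0(\bv{u})-\xi_0-\sum_{j=1}^k\big((s_j+t_j)\xi_j-s_jt_j\lambda_j\big) \]
vanishes at every $\bv{c}(0,b)$. For $j \geq 1$, its value at $\bv{c}(j,b)$ is
$(X_1(\bv{q}_b)-s_j)(X_1(\bv{q}_b)-t_j)$, which is zero for two indices $b$ and
positive for the rest. The vectors $\bv{c}(0,b)$ span a space of dimension
$2r+1$. The two zeros for each $j \geq 1$ add two more dimensions, as we see
from the coordinates $(\lambda_j,\xi_j)$. So the zeros span a hyperplane, and
the functional defines a facet. Different choices give different facets.
\end{proof}

\subsection{Labels and keys}

Each marked ray needs its own copy of $\Lp$, and these copies must themselves
be generated by marked rays. They must therefore share generators extensively.
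On the other hand, they will not be allowed to share mixed points. We achieve
both by using lines in a grid, since many lines pass through one point but only
one passes through two.

\begin{defn} \label{d-label}
Put $n_0=1$ and $n_1=\cdots=n_r=n$, and let $A_i=4k(k+1)n_i$. A \emph{label} is
a triple $\omega=(j,a,b)$, where $j \in J$,
$a=(a_0,\ldots,a_r) \in \prod_i[A_i]$ and $b \in [n]^r$. We set $b_0=1$. For
$0 \leq i \leq r$, the \emph{key} of $\omega$ at \emph{position} $i$ is the
tuple $(i,j,a_i,b_i)$.
\end{defn}

There are $(k+1)A_in_i=A_i^2/(4k)$ possible keys at position $i$. We can
therefore assign to these keys $\alpha$ distinct functions
$\ell_\alpha(t)=c+dt$, with $c \in [A_i/2]$ and $d \in [A_i/(2k)]$. Each
$\ell_\alpha$ maps $J$ into $[A_i]$.

Let $W$ be the space of dimension $2k+5r+5$ with coordinates
$(\lambda,\xi,\bv{u},\sigma_0,\ldots,\sigma_r)$, where each
$\sigma_i=(\sigma_{i1},\sigma_{i2},\sigma_{i3}) \in \R^3$. We represent the
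label $\omega=(j,a,b)$ by the vector $\bv{g}(\omega) \in W$ with
\[ (\lambda,\xi,\bv{u})=\bv{c}(j,b), \qquad \sigma_i=(a_i,\ ja_i,\ a_i^2). \]
To each key $\alpha$ at position $i$ we attach the three linear equations
\begin{equation} \label{e-line}
\sigma_i = \sum_{t \in J}\lambda_t\,
  \big(\ell_\alpha(t),\ t\ell_\alpha(t),\ \ell_\alpha(t)^2\big).
\end{equation}
Let $L_\omega \subseteq W$ consist of the points that have
$(\lambda,\xi,\bv{u}) \in L$ and that satisfy (\ref{e-line}) for all $r+1$ keys
of $\omega$. This is a linearly isomorphic copy of $L$. In this copy,
$\bv{c}(j',b')$ becomes $\bv{g}(j',a',b')$, where $a'_i=\ell_\alpha(j')$ for
the key $\alpha$ of $\omega$ at position $i$. We call these labels $(j',a',b')$
the \emph{successors} of $\omega$. Their vectors generate a copy of $\Lp$.

For a key $\alpha=(i,j,a_i,b_i)$, let $F'_\alpha \geq 0$ and
$F''_\alpha \geq 0$ be the homogenised inequalities of the pair of facets that
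Lemma~\ref{l-az} gives for $(i,b_i)$. If $i=0$, take both functionals to be
zero. Writing $\ell_\alpha(t)=c+dt$, define linear functionals on $W$ by
\begin{align*}
\phi_\alpha &= (m-\lambda_j)+(\sigma_{i3}-2a_i\sigma_{i1}+a_i^2m)
   +F'_\alpha+F''_\alpha, \\
\psi_\alpha &= \sigma_{i3}-2c\,\sigma_{i1}-2d\,\sigma_{i2}
   +\textstyle\sum_{t \in J}\ell_\alpha(t)^2\lambda_t.
\end{align*}

\begin{lemma} \label{l-keys}
For every key $\alpha$ and every label $\omega$:
\begin{enumerate}[(a)]
\item $\phi_\alpha(\bv{g}(\omega)) \geq 0$, with equality if and only if
$\alpha$ is a key of $\omega$;
\item $\psi_\alpha(\bv{g}(\omega)) \geq 0$, with equality if and only if
$\bv{g}(\omega)$ satisfies (\ref{e-line}) for $\alpha$;
\item $\phi_\alpha$ is positive at every mixed point of $L_\omega$;
\item $\psi_\alpha$ vanishes on $L_\omega$ if $\alpha$ is a key of $\omega$,
and otherwise it is positive at every mixed point of $L_\omega$.
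\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=(i,j,a_i,b_i)$, and let $\alpha'=(i,j',a'_i,b'_i)$ be the key of
$\omega$ at the same position. At $\bv{g}(\omega)$, the first term of
$\phi_\alpha$ is $0$ if $j'=j$ and $1$ otherwise, and the second is
$(a'_i-a_i)^2$. The last two are non-negative, and both vanish exactly when
$b'_i=b_i$. Also $\psi_\alpha(\bv{g}(\omega))=(a'_i-\ell_\alpha(j'))^2$. This
proves (a) and (b).

On $L_\omega$, the second term of $\phi_\alpha$ equals
$\sum_t\lambda_t(\ell_{\alpha'}(t)-a_i)^2$. Hence
$\phi_\alpha \geq m-\lambda_j$, which gives (c). Likewise
$\psi_\alpha=\sum_t\lambda_t(\ell_{\alpha'}(t)-\ell_\alpha(t))^2$ on
$L_\omega$. Two distinct lines agree for at most one $t$, which gives (d).
\end{proof}

\subsection{A cone with no good insertion order}

We now work with pairs $(\bv{w},\bv{w}') \in W \times W$. The \emph{marked}
vectors are $(\bv{g}(\omega),\bv{0})$ and $(\bv{0},\bv{g}(\omega))$, for all
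labels $\omega$.

For each key $\alpha=(i,j,a_i,b_i)$, put
$\Phi_\alpha=\phi_\alpha(\bv{w})+\psi_\alpha(\bv{w}')$, and consider the
following conditions:
\begin{itemize}
\item on $\bv{w}$: the equations $\lambda_t=\xi_t=0$ for $t \neq j$,\;
$\xi_j=X_j(\bv{u})$,\; $\sigma_i=m\,(a_i,ja_i,a_i^2)$ and
$F'_\alpha=F''_\alpha=0$;
\item on $\bv{w}'$: the equations (\ref{e-line}), and \emph{if $i=0$} also the
inequalities that define $L$.
\end{itemize}
Write these conditions as $f \geq 0$ for $f$ in a set $\mathcal E_\alpha$ of
linear functionals, where each equation contributes a pair $\pm f$. Taken over
all keys of a label $\omega$, they define precisely the set
$\R\,\bv{g}(\omega) \times L_\omega$.

Let $\mathcal G$ be the finite set consisting of the marked vectors, together
with $(\bv{w},\bv{0})$ and $(\bv{0},\bv{w})$ for one generator $\bv{w}$ of each
mixed extreme ray of each $L_\omega$. The cone generated by $\mathcal G$
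contains every $L_\omega \times \{\bv{0}\}$ and $\{\bv{0}\} \times L_\omega$.
By Lemma~\ref{l-keys}, each $\Phi_\alpha$ is non-negative on $\mathcal G$, and
any member of $\mathcal G$ at which it vanishes satisfies the conditions for
$\alpha$. We can therefore choose $C>1$ so large that
\begin{equation} \label{e-large}
C\Phi_\alpha+f \geq \Phi_\alpha \geq 0
\quad \text{on the cone generated by $\mathcal G$,}
\end{equation}
for all keys $\alpha$ and all $f \in \mathcal E_\alpha$.

\begin{defn} \label{d-cone}
The cone $K \subseteq W \times W$ is defined by the inequalities
$C\Phi_\alpha+f \geq 0$, for all keys $\alpha$ and all
$f \in \mathcal E_\alpha$, together with their \emph{mirror images} in which
$\bv{w}$ and $\bv{w}'$ are exchanged.
\end{defn}

There are $O(n^2)$ keys at positions $i \geq 1$, each giving $O(1)$
inequalities, and $O(1)$ keys at position $0$, each giving $O(n)$. So $K$ is
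defined by $O(n^2)$ inequalities. It contains $\mathcal G$, by (\ref{e-large})
and the symmetry of $\mathcal G$.

\begin{lemma} \label{l-cone}
The cone $K$ is pointed, and each marked vector spans an extreme ray. If $K'$
is generated by a set of extreme rays of $K$ that omits exactly one marked ray,
then $K'$ has at least $(n^r-1)^k$ facets.
\end{lemma}

\begin{proof}
By symmetry it is enough to consider a marked vector
$(\bv{g}(\omega),\bv{0})$.
\begin{enumerate}[(i)]
\item \emph{The face belonging to $\omega$:}

Averaging the inequalities for a pair $\pm f$ shows that $\Phi_\alpha \geq 0$
on $K$. Let $K_\omega$ be the face of $K$ on which $\Phi_\alpha=0$ for every
key $\alpha$ of $\omega$. On this face the conditions for all of these keys
hold, and so
\[ K_\omega \subseteq \R\,\bv{g}(\omega) \times L_\omega. \]
Moreover, $K_\omega$ contains $(\bv{g}(\omega),\bv{0})$ and
$\{\bv{0}\} \times L_\omega$, by Lemma~\ref{l-keys}(a) and~(d).

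The lineality space of $K$ lies in $K_\omega$. Since $L_\omega$ is pointed, we
have $\bv{w}'=\bv{0}$ on this space, and by symmetry $\bv{w}=\bv{0}$ also. So
$K$ is pointed. The points of $K_\omega$ with $\bv{w}'=\bv{0}$ form a face
contained in a line, and so $(\bv{g}(\omega),\bv{0})$ spans an extreme ray.

\item \emph{If $(\mu\,\bv{g}(\omega),\bv{w}')$ spans any other extreme ray of
$K_\omega$, then either $\mu<0$, or the ray is spanned by
$(\bv{0},\bv{g}(\omega'))$ for a successor $\omega'$ of $\omega$:}

Suppose that $\mu \geq 0$. Then $\bv{w}' \neq \bv{0}$, and both
$(\mu\,\bv{g}(\omega),\bv{0})$ and $(\bv{0},\bv{w}')$ lie in $K$, so
extremality gives $\mu=0$. If $\bv{w}'$ is pure then it is a non-negative
combination of the vectors of successors, and by extremality it is a multiple
of one of them.

Suppose then that $\bv{w}'$ is mixed. By (\ref{e-large}) and
Lemma~\ref{l-keys}(c), every mirror image inequality is strict at
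$(\bv{0},\bv{w}')$. By (\ref{e-large}) and Lemma~\ref{l-keys}(d), so is every
inequality $C\Phi_\alpha+f \geq 0$ for which $\alpha$ is not a key of $\omega$.
In each remaining inequality, the left-hand side vanishes at
$(\bv{g}(\omega),\bv{0})$. Hence both points
$(\pm\delta\,\bv{g}(\omega),\bv{w}')$ lie in $K$ for small $\delta>0$, which
contradicts extremality.

\item \emph{Omitting the ray of $(\bv{g}(\omega),\bv{0})$:}

The intersection $K' \cap K_\omega$ is a face of $K'$, generated by those
generators of $K'$ that lie in $K_\omega$. By (ii), the inequality $\mu \leq 0$
is valid on this face, and the generators with $\mu=0$ all come from successors
of $\omega$. Every successor occurs, since $K'$ includes all the other marked
rays. Therefore $K'$ has a face isomorphic to $\Lp$.
\end{enumerate}
A cone has at least as many facets as any of its faces, and so
Lemma~\ref{l-pure} completes the proof.
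\end{proof}

It remains to turn $K$ into a multiobjective linear program.

\begin{theorem} \label{t-best}
Fix $k,r \geq 1$ and $p \geq 4k+10r+10$. For every large $N$ there is a problem
with $p$ objectives and at most $N$ efficient extreme outcomes such that, in
whatever order the remaining facets of $Y^\leq$ are added to $Q_0$, some
intermediate polytope has $\Omega(N^{kr/2})$ vertices. In particular, this
holds for every run of Algorithm~\ref{a-outer} with a generic interior point.
For $p \geq 30$ we may take the exponent to be
\[ \frac12\left\lfloor\frac{p-10}{8}\right\rfloor
   \left\lfloor\frac{p-10}{20}\right\rfloor = \frac{p^2}{320}-O(p). \]
\end{theorem}

\begin{proof}
By padding we may assume that $p=4k+10r+10=\dim(W \times W)$. Since $K$ is
pointed, we can identify $W \times W$ linearly with $\R^p$ so that every
non-zero vector of $K$ is strictly positive. Write
$K=\{\bv{w} \in \R^p \mid \bv{w}\cdot\bv{a}_l \leq 0 \text{ for all } l\}$,
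using $O(n^2)$ vectors $\bv{a}_l$, and let $Y^=$ be the convex hull of these
vectors and the origin.

The normal cone of $Y^\leq$ at the origin is $K \cap \R^p_{\geq 0}=K$. The
facets of $Y^\leq$ through the origin therefore correspond to the extreme rays
of $K$. None of them belongs to $Q_0$, since their normals are strictly
positive, and so all of them must be added. Let $Q_i$ be the polytope just
before the last facet with a marked normal is added. Its normal cone $K'$ at
the origin satisfies the hypothesis of Lemma~\ref{l-cone}.

Let $F$ be the smallest face of the projective polytope $Q_i$ that contains the
origin. The facets of $K'$ correspond to the faces of $Q_i$ that contain $F$
and have dimension $\dim F+1$. Each of these faces has a vertex outside $F$,
and any two of them meet only in $F$. Hence $Q_i$ has at least $(n^r-1)^k$
vertices, and we finish by choosing $n=\Theta(\sqrt N)$.
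\end{proof}

Taking a bounded cross-section of $K$, and adding pyramid apexes if necessary
to adjust the dimension, gives the corresponding statement for convex hulls.

\begin{corollary} \label{c-hull}
Fix $k,r \geq 1$ and $d \geq 4k+10r+9$. For every large $N$ there is a
$d$-polytope with at most $N$ facets such that, for every ordering of its
vertices, the convex hull of some initial segment has $\Omega(N^{kr/2})$
facets.
\end{corollary}

These polytopes have many vertices, but the improvement on \cite{bremner}
survives if we charge for them. Their total number of faces is $s=O(N^{d/2})$,
and so for large $d$ the intermediate size is $s^{\Omega(d)}$.

\section{Conclusions} \label{s-conc}

The projective polytope of Burton and Ozlen has only $p$ unwanted vertices, but
the polytopes that lead to it can have $\Theta(N^{\half^2})$. For four
objectives this is $\Theta(N^4)$, and for eight it is $\Theta(N^{16})$. Since
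Algorithm~\ref{a-outer} computes and stores all of these vertices, our lower
bounds apply to both its time and its memory, however Step~4 is implemented.

The results also separate outer from inner approximation. The dual form of
Benson's algorithm \cite{els} can be arranged to insert only efficient extreme
outcomes \cite{bm,csirmaz}, and then none of its polytopes has more than
$O(N^{\half})$ faces. On the problems of Theorem~\ref{t-best} with $p$ and $N$
large, the best order for the outer method therefore builds a larger polytope
than the worst order for the inner method.

Our examples use coordinates of very different magnitudes, and they say nothing
about typical problems. Theorem~\ref{t-worst} is sharp in every dimension, but
it relies on unfavourable choices of interior point and vertices.
Theorem~\ref{t-best} allows any order of facet cuts, but its exponent exceeds
$\half$ only for large $p$ (for instance $p=182$, with $k=23$ and $r=8$).

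Two questions remain. The exponent for the best order lies between about
$p^2/320$ and $p^2/4$, and we do not know the correct constant. We also do not
know whether carefully chosen cuts that are not facets can avoid the quadratic
exponent.

\small
\begin{thebibliography}{99}

\bibitem{az}
N.~Amenta and G.~M.~Ziegler, \emph{Deformed products and maximal shadows of
polytopes}, Advances in Discrete and Computational Geometry, Contemp. Math.,
vol.~223, Amer. Math. Soc., 1999, pp.~57--90.

\bibitem{abs}
D.~Avis, D.~Bremner and R.~Seidel, \emph{How good are convex hull
algorithms?}, Comput. Geom. \textbf{7} (1997), 265--301.

\bibitem{bdhm}
E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis, \emph{An unconditional lower
bound for the active-set method in almost-linear programming},
arXiv:2507.16648, 2025.

\bibitem{benson}
H.~P.~Benson, \emph{An outer approximation algorithm for generating all
efficient extreme points in the outcome set of a multiple objective linear
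programming problem}, J. Global Optim. \textbf{13} (1998), 1--24.

\bibitem{bokler}
F.~B\"okler, \emph{Output-sensitive complexity of multiobjective combinatorial
optimization with an application to the multiobjective shortest path problem},
Ph.D. thesis, TU Dortmund, 2018.

\bibitem{bm}
F.~B\"okler and P.~Mutzel, \emph{Output-sensitive algorithms for enumerating
the extreme nondominated points of multiobjective combinatorial optimization
problems}, Algorithms -- ESA 2015, Lecture Notes in Comput. Sci., vol.~9294,
Springer, 2015, pp.~288--299.

\bibitem{bremner}
D.~Bremner, \emph{Incremental convex hull algorithms are not output
sensitive}, Discrete Comput. Geom. \textbf{21} (1999), 57--68.

\bibitem{bo}
B.~A.~Burton and M.~Ozlen, \emph{Projective geometry and the outer
approximation algorithm for multiobjective linear programming},
arXiv:1006.3085, 2010.

\bibitem{csirmaz}
L.~Csirmaz, \emph{Inner approximation algorithm for solving linear
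multiobjective optimization problems}, arXiv:1808.01786, 2018.

\bibitem{els}
M.~Ehrgott, A.~L\"ohne and L.~Shao, \emph{A dual variant of Benson's ``outer
approximation algorithm'' for multiple objective linear programming},
J. Global Optim. \textbf{52} (2012), 757--778.

\bibitem{mcmullen}
P.~McMullen, \emph{The maximum numbers of faces of a convex polytope},
Mathematika \textbf{17} (1970), 179--184.

\bibitem{ziegler}
G.~M.~Ziegler, \emph{Lectures on polytopes}, Graduate Texts in Mathematics,
vol.~152, Springer, 1995.

\end{thebibliography}
\end{document}
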